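# Minimax precision for total treatment effects when each unit names only k neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the minimax squared error for the all-treated-versus-all-control contrast when the interference network comes from a survey in which each of $n$ units names at most $k$ uniformly chosen neighbors. The graph is undirected, with unknown degrees at most $d$. Responses are heterogeneous and additive with unit coefficient mass, and treatments are independent fair coins. Edge-inclusion probabilities are unknown in this experiment. We show that the probability of observing a true edge, given the rest of the observed graph, can nevertheless be computed from the data. Weighting by its truncated inverse gives risk at most

$$C\Big\{\frac{d^2}{n}\big(1+d^Ce^{-ck}\big)+e^{-ck^2}\Big\},$$

with universal constants. When $d\ge 3k+1$, every estimator has worst-case risk at least $c\{\min(1,d^2/n)+e^{-Ck^2}\}$. For $C\log d\le k\le(d-1)/3$, the minimax risk is therefore of order $\min\{1,d^2/n\}+e^{-\Theta(k^2)}$. For $d\le\exp\sqrt{\log n}$, lists of order $\min\{d,\sqrt{\log n}\}$ are necessary and sufficient for the precision available with the true graph. Without reciprocity, the risk is of constant order whenever $k\le d/2$.

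## 1 Introduction

This paper studies how many neighbors each participant in a network experiment must name before the total treatment effect can be estimated as precisely as if the network were known. The target averages, over a fixed population, the difference between treating everyone and treating no one. We keep the additive responses and Bernoulli assignment of the source paper [S], and we change the way edges are collected.

In [S], each true arrow is recorded with a known probability $q$, and the minimax risk is of order $\min\{1,d^2/n+d/(nq)\}$. At degree $d$, about one recorded neighbor per unit already gives the supplied-graph order $d^2/n$. The attaining score multiplies recorded arrows by $1/q$, so it depends on knowing $q$.

A common questionnaire instead asks each respondent to name up to $k$ friends. Even when the names are chosen at random, a respondent of degree $d_v>k$ retains each tie with probability $k/d_v$, and the list does not reveal $d_v$. There is now one unknown retention probability per unit.

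When ties are reciprocal, some pairs name each other, and these coincidences carry information about degrees. They are scarce. On a $d$-regular graph a respondent has on average $k^2/d$ reciprocated names, so for $k\ll\sqrt d$ most respondents have none. Any calibration must pool information across an arbitrary unknown graph.

Our upper bound rests on an exact identity. The law of the undirected observed graph depends on the true graph only through a support constraint and a normalizing constant. The conditional probability of observing a true edge, given the other observed edges, is therefore a known ratio of combinatorial counts. Theorem 1 bounds the risk of the score built on these probabilities, and Theorem 2 gives a converse for every estimator using the complete record. With $R_{n,d,k}$ denoting minimax risk, the two results give

$$c\Big(\min\Big\{1,\frac{d^2}{n}\Big\}+e^{-Ck^2}\Big)\le R_{n,d,k}\le C\Big(\min\Big\{1,\frac{d^2}{n}\Big\}+e^{-ck^2}\Big)$$

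whenever $C\log d\le k\le(d-1)/3$. No regularity, expansion or random-graph assumption is used.

Three collection implications follow.

- **The error floor does not depend on the degree.** For fixed $k\ge1$ and $d\ge3k+1$, the risk remaining as $n\to\infty$ lies between $ce^{-Ck^2}$ and $Ce^{-ck^2}$, however small the fraction $k/d$ is.
- **Very short lists match the supplied graph.** For $d\le\exp\sqrt{\log n}$, the required length is of order $\min\{d,\sqrt{\log n}\}$ (Corollary 1).
- **Both the fixed length and reciprocity matter.** Suppose $\log n\ll d\le\exp\sqrt{\log n}$. Independent retention at unknown unit-specific rates requires order $\log n$ expected names (Theorem 3). A directed graph requires order $d$ names (Theorem 4).

The next sections give related work, the model, the precision bounds, the collection comparisons and the limitations. All proofs are in the appendices.

## 2 Related work

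The closest comparison is [S, Theorem 2], which treats a known common retention probability. Section 6 of [S] lists estimated and heterogeneous probabilities as open directions. We use its coefficient restrictions, the form of its score and its supplied-graph lower bound. With the graph supplied, that score is the additive SNIPE estimator of Cortez-Rodriguez et al. [2023]. Kandiros et al. [2026] study minimax risk jointly over designs and estimators on a known network. Shankar et al. [2024] use a supplied superset of each neighborhood.

Censored nomination lists are a recognized source of error. Kossinets [2006] studies their effect on network statistics, and Thomas [2010] their effect on estimated peer influence. Griffith [2022] derives the resulting bias in linear-in-means models and proposes corrections within that framework. Lewbel et al. [2023] adjust two-stage least squares with estimated missing-link rates, and Li et al. [2021] correct exposure means for network noise. We are not aware of a minimax analysis of list length for arbitrary fixed graphs and edge-specific spillovers.

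The observed graph is the random $k$-out subgraph of an arbitrary base graph, whose connectivity is studied by Holm et al. [2019]. Using repeated sightings to calibrate a sample is the capture–recapture principle [Chapman, 1951], which Flaxman and Vera [2007] apply to degrees one vertex at a time. Link [2003] shows that heterogeneous capture probabilities can destroy identification, and the lower bound in Theorem 3 is of that kind.

Several techniques have antecedents. Weighting by an inclusion probability conditional on the rest of the sample appears in point-process statistics [Stoyan and Grabarnik, 1991] and in bottom-$k$ sketches [Cohen and Kaplan, 2008]. Appendix A uses standard alternating-path switching, as in Jerrum and Sinclair [1989]. The walks in Appendix C are modeled on the eviction step of cuckoo hashing [Pagh and Rodler, 2004]. The priors in Appendix G use the familiar finite-difference form of moment matching.

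## 3 Population, causal target, and survey design

Let $V=\{1,\dots,n\}$, with $n\ge4$, $1\le d\le n-1$ and $k\ge1$. The symbols $c,C$ denote positive universal constants that may change between occurrences. A schedule $\theta=(G,a,t,b)$ consists of a graph and fixed coefficients. Write $\Gamma(v)$ for the neighbors of $v$ and $d_v=|\Gamma(v)|$. We identify a graph with its edge set.

**Definition 1 (Outcomes and target).** For $z\in\{0,1\}^V$,

$$Y_i(z)=a_i+t_iz_i+\sum_{j\in\Gamma(i)}b_{ij}z_j,\qquad \tau(\theta)=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

**Assumption 1 (Reciprocal ties).** The graph $G$ is simple and undirected, with maximum degree at most $d$.

**Assumption 2 (Coefficient mass).** For every $i$, $|a_i|+|t_i|+\sum_{j\in\Gamma(i)}|b_{ij}|\le1$.

Reciprocity concerns the ties only. The coefficients $b_{ij}$ and $b_{ji}$ may differ, and either may vanish.

**Assumption 3 (Assignment).** The coordinates of $Z$ are independent Bernoulli$(1/2)$ variables. We write $X_j=2Z_j-1$.

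**Assumption 4 (Fixed-choice survey).** Each unit $v$ supplies a uniformly random list $L_v\subseteq\Gamma(v)$ of size $\kappa_v=\min\{k,d_v\}$. The lists are independent of one another and of $Z$.

We call $v\to w$ a *report* if $w\in L_v$. It is *mutual* if also $v\in L_w$, and *single* otherwise. The *observed graph* $F$ contains the edges reported by at least one endpoint. Edges of $G\setminus F$ are *hidden*. A vertex is *full* if its list contains all its neighbors, so every report into a full vertex is mutual.

**Definition 2 (Minimax risk).** The complete record is $(H,Z,Y(Z))$, where $H=(L_v)_{v\in V}$. Set

$$R_{n,d,k}=\inf_T\sup_\theta\,\mathbb E\big(T-\tau(\theta)\big)^2.$$

The supremum is over schedules satisfying Assumptions 1 and 2. The infimum is over measurable randomized functions of the record, which may depend on $n,d,k$.

## 4 Minimax precision and attainable estimation

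The estimator starts from a count that does not involve $G$.

**Definition 3 (List count).** For a graph $F$ and a size vector $\kappa$, let $N_F(\kappa)$ be the number of list families with sizes $\kappa$ whose observed graph is exactly $F$. We write $N_F$ when $\kappa$ is the observed size vector.

All list families inside $G$ with the given sizes are equally likely. Hence

$$\Pr(F=F')=\frac{N_{F'}(\kappa)}{\Lambda(\kappa)}\mathbf 1\{F'\subseteq G\},\qquad \Lambda(\kappa)=\prod_v\binom{d_v}{\kappa_v}.\tag{1}$$

For a true edge $e$, the unknown normalizer cancels on conditioning:

$$\Pr\big(e\in F\mid F-e=F'\big)=\frac{N_{F'+e}}{N_{F'}+N_{F'+e}}.$$

For an observed edge, the inverse of this probability is $1+N_{F-e}/N_F$.

**Definition 4 (Conditional-inclusion rule).** Let $D=d^{C_0}e^{\sqrt k}$, where $C_0$ is the universal constant of Lemma 2. Define

$$\omega_e=\mathbf 1\{e\in F\}\Big(1+\min\Big\{D,\frac{N_{F-e}}{N_F}\Big\}\Big),\qquad T=\frac2n\sum_iY_i(Z)\Big(X_i+\sum_{j\ne i}\omega_{ij}X_j\Big).$$

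The rule $T^\star$ is $T$ clipped to $[-1,1]$.

**Theorem 1 (Observable upper bound).** *There are universal $c,C>0$ such that, under Assumptions 1–4, for all $n\ge4$, $1\le d\le n-1$ and $k\ge1$,*

$$\sup_\theta\mathbb E(T^\star-\tau)^2\le C\min\Big\{1,\ \frac{d^2}{n}\big(1+d^Ce^{-ck}\big)+e^{-ck^2}\Big\}.$$

The bias comes from hidden edges whose conditional odds of observation are zero or extremely small. For a respondent to have named one more neighbor without changing the rest of $F$, another of her names must be dropped. The person dropped must then report that tie instead and drop a name in turn. This chain can stop at a mutual report. Appendix B shows that a short chain exists except with probability $Ce^{-ck^2}$. Appendices C and D control the size and dependence of the weights.

**Theorem 2 (Precision frontier).** *There are universal $c,C>0$ such that the following hold under Assumptions 1–4 whenever $3k+1\le d\le n-1$.*

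- *(Converse.) $R_{n,d,k}\ge c\big(\min\{1,d^2/n\}+e^{-Ck^2}\big)$.*
- *(Attainment.) If also $k\ge C\log d$, then $R_{n,d,k}\le C\big(\min\{1,d^2/n\}+e^{-ck^2}\big)$.*
- *(Large populations.) For all fixed $k\ge1$ and $d\ge3k+1$,*
$$ce^{-Ck^2}\le\liminf_{n\to\infty}R_{n,d,k}\le\limsup_{n\to\infty}R_{n,d,k}\le Ce^{-ck^2}.$$

The converse explains the square in the exponent. A group of $2k+1$ respondents can spend all $k(2k+1)$ names inside the group without naming any pair twice. We construct priors under which an effect is visible only across a tie joining two such groups. That tie is necessarily unreported, and the outcomes do not locate it.

## 5 List length and the supplied-graph benchmark

With the graph supplied, the minimax order is $\min\{1,d^2/n\}$ [S, Section 5]. Lemma 5 records that its lower bound holds for undirected graphs. The frontier then gives a requirement on the questionnaire.

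**Corollary 1 (Required list length).** *Under Assumptions 1–4, there are universal $c,C>0$ with the following properties.*

- *If $k\ge\min\{d,\ C(\log d+\sqrt{\log n})\}$, then $R_{n,d,k}\le Cd^2/n$.*
- *Along any sequence with $n\to\infty$, $d\le\exp\sqrt{\log n}$ and $k\le\min\{(d-1)/3,\ c\sqrt{\log n}\}$, we have $nR_{n,d,k}/d^2\to\infty$.*

The same estimator handles independent edge retention with unknown, heterogeneous probabilities.

**Definition 5 (Unknown-retention risk).** Fix an integer $\lambda\ge1$. In place of Assumption 4, let each unit $v$ report each neighbor with an unknown probability $q_v$, independently across reports and of $Z$. Require $q_vd_v\ge\lambda$ whenever $d_v>0$. Let $R^{\rm ret}_{n,d,\lambda}$ be the minimax risk, with the supremum also taken over $(q_v)$.

**Theorem 3 (Unknown retention).** *Under Assumptions 1–3, if $\lambda\ge C\log n$, then $R^{\rm ret}_{n,d,\lambda}\le C\min\{1,d^2/n\}$. If $d\ge2\lambda$, then $R^{\rm ret}_{n,d,\lambda}\ge c\big(\min\{1,d^2/n\}+e^{-C\lambda}\big)$.*

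The last comparison removes reciprocity.

**Theorem 4 (Directed graphs).** *Replace Assumption 1 by the requirement that $G$ is directed, with in- and out-degrees at most $d$, and let $\Gamma(v)$ be the in-neighborhood of $v$. Under Assumptions 2–4, the minimax risk is at least a universal $c>0$ whenever $d\ge2k$.*

For $\log n\ll d\le\exp\sqrt{\log n}$, these results give the following orders.

| Collection scheme | Names per unit for risk of order $d^2/n$ |
|---|---|
| Known common retention probability [S] | $1$ suffices |
| Fixed-length lists, reciprocal ties | $\sqrt{\log n}$ |
| Unknown unit-specific retention, reciprocal ties | $\log n$ |
| Fixed-length lists, directed ties | $d$ |

## 6 Limitations and future work

For $k<C\log d$, Theorem 1 carries the additional variance factor $1+d^Ce^{-ck}$. We do not know whether any such factor is needed. In particular, when $d$ is a power of $n$, our sufficient list length is of order $\log n$, and we do not show that it is necessary. The constants in the upper and lower exponents differ, and they are too crude to recommend a particular small $k$.

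Uniform nomination is a substantive assumption. It fails when respondents list their closest friends first. The results also rely on additive responses and on the absence of false reports.

The counts $N_F$ are, up to known factors, numbers of bipartite matchings. Such numbers can be approximated in polynomial time [Jerrum et al., 2004], but our theorems concern the exact weights. Practical computation and confidence intervals remain open.

# Appendices

In Appendices A–D, $G$ is fixed and $d>k\ge k_0$, where $k_0$ is a large universal constant. For $A\subseteq V$, let $\mathbf 1_A$ be its indicator vector. Whenever the denominators are positive, put

$$o_e(F)=\frac{N_{F+e}}{N_F}\quad(e\notin F),\qquad \alpha_v(F,\kappa)=\frac{N_F(\kappa-\mathbf 1_v)}{N_F(\kappa)},\qquad W_v=1+\sum_{e\ni v}\omega_e.$$

Classifying list families by the set $A$ of endpoints that report $e$ gives

$$N_{F+e}(\kappa)=\sum_{\emptyset\ne A\subseteq e}N_F(\kappa-\mathbf 1_A).\tag{2}$$

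In particular, $o_e(F)\ge\alpha_v(F,\kappa)$ for either endpoint $v$ of $e$.

## A Switching inequalities for list counts

Adding one edge lowers the odds of every disjoint edge, and the total decrease is bounded independently of $n$.

**Lemma 1 (Switching).** *Let $F\subseteq G$ have $N_F>0$, let $e\in G\setminus F$, and let $f$ range over the edges of $G\setminus F$ disjoint from $e$.*

*(a) $N_FN_{F+e+f}\le N_{F+e}N_{F+f}$.*

*(b) If $N_{F+e}>0$, then $\sum_f\big(o_f(F)-o_f(F+e)\big)\le8dk$.*

*(c) If $N_{F+e}>0$, $v\in f$ and $N_F(\kappa-2\cdot\mathbf 1_v)>0$, then $o_f(F+e)\ge\frac13\alpha_v(F,\kappa-2\cdot\mathbf 1_v)$.*

*Proof.* 1. *Matchings.* In a list family with observed graph $F$, vertex $v$ omits $m_v=\deg_F(v)-\kappa_v\ge0$ incident edges, and no edge is omitted by both endpoints. Place $m_v$ labeled tokens at $v$, and call the set of all tokens $\mathcal T$. For a set $A$ of additional tokens, let $\Phi(A)$ count the matchings of all of $\mathcal T\cup A$ to distinct incident edges of $F$. Identify a vertex set with one additional token at each of its members. With $m!=\prod_vm_v!$,

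$$N_F(\kappa-\mathbf 1_A)=\Phi(A)/(m+\mathbf 1_A)!,$$

and likewise for several additional tokens at one vertex.

2. *Alternating paths.* Let $M_1$ match $\mathcal T\cup A$ and $M_2$ match $\mathcal T\cup B$, with $A,B$ disjoint. Each additional token is an endpoint of an alternating path in $M_1\triangle M_2$. A path from $A$ enters tokens through $M_2$, so it ends either at an edge of $F$ or at a token of $B$. Call the pair *linked* if some path joins $A$ to $B$.

Exchanging the two matchings along the paths from $B$ is a bijection from unlinked pairs to pairs matching $\mathcal T\cup A\cup B$ and $\mathcal T$. The same operation is its inverse. The number of linked pairs is therefore

$$\operatorname{Lk}(A,B)=\Phi(A)\Phi(B)-\Phi(\emptyset)\Phi(A\cup B).$$

For disjoint vertex sets, $m!\,(m+\mathbf 1_A+\mathbf 1_B)!=(m+\mathbf 1_A)!\,(m+\mathbf 1_B)!$. By (2),

$$N_{F+e}N_{F+f}-N_FN_{F+e+f}=\sum_{\emptyset\ne A\subseteq e}\ \sum_{\emptyset\ne B\subseteq f}\frac{\operatorname{Lk}(A,B)}{(m+\mathbf 1_A)!\,(m+\mathbf 1_B)!}.\tag{3}$$

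This proves (a).

3. *Summation.* Fix $A$. Send a linked tuple $(f,B,M_1,M_2)$ to $(M_1,M_2|_{\mathcal T})$. The tuple can be recovered from its image and the following choices.

- A token of $A$ whose path ended in $B$: at most 2 choices. In the image, its path ends at the edge formerly matched to that token of $B$.
- The endpoint of this edge that carried the token: 2 choices.
- The other endpoint $z$ of $f$: at most $d$ choices.
- Whether $z\in B$ and, if so, its matched edge: at most $1+\kappa_z\le1+k$ choices.

Thus $\sum_{f,B}\operatorname{Lk}(A,B)\le8dk\,\Phi(A)\Phi(\emptyset)$. Since $(m+\mathbf 1_B)!\ge m!$, the sum of (3) over $f$ is at most $8dk\,N_{F+e}N_F$. Dividing by $N_{F+e}N_F$ gives (b).

4. *Robustness.* Let $v_1,v_2,v_3$ be additional tokens at $v$, and let $A\subseteq e$. Take matchings of $\mathcal T\cup\{v_1,v_2,v_3\}$ and $\mathcal T\cup A$. At most two of the three paths from the $v_i$ end in $A$. Exchange along the first that does not. This map is injective once the index of that token is specified, so

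$$\Phi(v_1,v_2,v_3)\,\Phi(A)\le3\,\Phi(v_1,v_2)\,\Phi(A\cup\{v_1\}).$$

Restoring the factorials and using $m_v+3\ge m_v+1$ gives

$$N_F(\kappa-\mathbf 1_A-\mathbf 1_v)\ge\tfrac13\alpha_v(F,\kappa-2\cdot\mathbf 1_v)\,N_F(\kappa-\mathbf 1_A).$$

Sum over nonempty $A\subseteq e$. By (2), the left side sums to at most $N_{F+e+f}$, which proves (c). ∎

## B Short routes to a mutual report

This appendix bounds the probability of the event responsible for bias.

**Lemma 2 (Very small odds are rare).** *There is a universal $C_0$ such that, with $D=d^{C_0}e^{\sqrt k}$, every vertex $u$ with $d_u>k$ satisfies*

$$\Pr\big(\alpha_u(F,\kappa)<1/D\big)\le Ce^{-ck^2}.$$

*Proof.* 1. *Routes.* Order each list uniformly at random. Put

$$J=\lceil\log_2d\rceil,\qquad m_j=2^{j-1}\lfloor k/64\rfloor,\qquad \nu_j=\begin{cases}\lfloor k/2\rfloor,&m_j\le k^2,\\4,&m_j>k^2.\end{cases}$$

A *route* consists of distinct vertices $u=w_0,\dots,w_\ell$, with $0\le\ell\le J$, and a mutual report $w_\ell\to z$. Each $w_i\to w_{i+1}$ must be a single report. For $1\le i<\ell$, that report must occupy one of the first $\nu_i$ positions in its list. We first show that a route exists with probability at least $1-Ce^{-ck^2}$.

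2. *Growth.* Let $S_1$ consist of the first $m_1$ names of $u$. If one of them is full, a route exists. Otherwise we construct disjoint sets $S_j\subseteq V\setminus\{u\}$ of size $m_j$. At stage $j$, the members of $S_j$ have unexamined lists, and their degrees exceed $k$ and are at least $64m_j$.

Call a vertex *light* at stage $j$ if its degree is at most $128m_j$. Note that $128m_j\ge k$. Let $\varphi_w$ be the fraction of neighbors of $w$ that are light.

Suppose the average of $\varphi_w$ over $S_j$ is at most $1/16$. Reveal the first $\nu_j$ entries of each list in $S_j$, one at a time. Add an entry to $S_{j+1}$ if it is not light and lies outside $\{u\}\cup S_1\cup\dots\cup S_{j+1}$. Stop when $2m_j$ entries have been added.

At most $4m_j$ vertices are excluded as repeats. A draw from the list of $w$ is therefore rejected with conditional probability at most

$$\frac{\varphi_wd_w+4m_j}{d_w/2}\le2\varphi_w+\frac18.$$

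These bounds sum to at most $\nu_jm_j/4$, whereas failure requires at least $\nu_jm_j/2$ rejections. By the Azuma–Hoeffding inequality, the stage fails with probability at most $e^{-\nu_jm_j/8}$. The sum over all stages is at most $Ce^{-ck^2}$.

3. *Termination.* At some stage $j\le J$ the average of $\varphi_w$ exceeds $1/16$, since all vertices are light at stage $J$. At the first such stage, reveal the first $\nu=\lfloor k/2\rfloor$ entries of each list in $S_j$. By Hoeffding's inequality for sampling without replacement, at least $\nu m_j/32$ of these entries are light, except with probability $e^{-\nu m_j/512}\le e^{-ck^2}$.

For a light vertex $z$, let $n_z$ count the members of $S_j$ just seen to name it. If such a named vertex is full, or one of its revealed entries is among its nominators, we have a mutual report. Otherwise each named light vertex has at least $k/2$ unrevealed entries. All of these entries miss their respective nominators with probability at most

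$$\prod_z\Big(1-\frac{n_z}{d_z}\Big)^{k/2}\le\exp\Big(-\frac{k}{256m_j}\sum_zn_z\Big)\le e^{-ck^2}.$$

Outside these exceptional events, there is a directed path through $u,S_1,\dots,S_j$ followed by a mutual report. Cutting it at its first mutual report gives a route.

4. *Reversal.* Choose one route for each ordered family $H$ that has one, and put $w_{\ell+1}=z$. Delete $w_1$ from the list of $u$. For $1\le i\le\ell$, overwrite the entry $w_{i+1}$ in the list of $w_i$ by $w_{i-1}$, and call its position $s_i$. The resulting ordered family $H^-$ has sizes $\kappa-\mathbf 1_u$. Its observed graph is unchanged, because the route edges are reversed and the report $z\to w_\ell$ remains.

The number of permitted position sequences $s=(s_1,\dots,s_\ell)$ is at most

$$\Sigma=(J+1)\,k^{2+2\log_2k}\,4^J.$$

Let $\Xi_s(H^-)$ count the vertices from which following positions $s_\ell,\dots,s_1$ traces a simple path ending at $u$. Put $\Xi=\sum_s\Xi_s$. Such a path, the vertex $z$ and the deleted position at $u$ determine $H$. Hence $H^-$ has at most $kd\,\Xi(H^-)$ preimages.

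5. *Multiplicity.* Draw $H^-$ uniformly among ordered families in $G$ with sizes $\kappa-\mathbf 1_u$, and put $r=k^2+1$. Let $\Pi$ be the simple-random-walk kernel of $G$. Reversibility gives $\sum_w\Pi^h(w,x)\le d$ for every $x$ and $h$.

Expand $\Xi_s^r$ as a sum over $r$-tuples of paths, and condition on the presence of the first $i<r$ paths. Together with $u$, they occupy a set of at most $rJ$ vertices, and the lists outside this set remain independent and uniform. Another path must first meet the set at some vertex $x$ and some step $h\le J$. The expected number of starting vertices that do so is at most $\sum_w\Pi^h(w,x)\le d$. Iterating this bound and applying Minkowski's inequality,

$$(\mathbb E\,\Xi^r)^{1/r}\le\Delta_0:=\Sigma\,rJ(J+1)d.$$

Set $\Delta=3kd\Delta_0^2$. There are no more ordered families of sizes $\kappa-\mathbf 1_u$ than of sizes $\kappa$. Therefore

$$\Pr\big(H\text{ has a route and }\Xi(H^-)>\Delta\big)\le kd\,\mathbb E\big[\Xi\,\mathbf 1\{\Xi>\Delta\}\big]\le kd\,\Delta_0(\Delta_0/\Delta)^{k^2}\le e^{-k^2}.$$

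6. *Conclusion.* Call $H$ *good* if it has a route and $\Xi(H^-)\le\Delta$. For a given $F$, the numbers of ordered families of sizes $\kappa-\mathbf 1_u$ and $\kappa$ have ratio $\alpha_u/k$. Step 4 gives $\Pr(\text{good}\mid F)\le d\Delta\,\alpha_u$. Consequently

$$\Pr\big(\alpha_u<1/(2d\Delta)\big)\le2\Pr(\text{not good})\le Ce^{-ck^2}.$$

Finally, $2d\Delta\le d^Ce^{C\log^2k}\le d^{C_0}e^{\sqrt k}$ for a universal $C_0$. ∎

## C Eviction runs and typical odds

The variance bound needs odds of order $k/d$, which is much larger than $1/D$. Put $p=k/(256d)$.

Call a size vector $\kappa$ *admissible* if every vertex has $\kappa_v\le\min\{k,d_v\}$ and is either full or has $\kappa_v\ge k-2$. Write $\Pr_\kappa$ for the law of independent uniform lists with these sizes. Identity (1) holds for this law.

**Lemma 3 (Typical odds and weight sums).** *There is $\delta=Cde^{-ck}$ with the following properties.*

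*(a) For admissible $\kappa$, every $e\in G$ and each $v\in e$, $\ \Pr_\kappa\big(e\notin F,\ \alpha_v(F,\kappa)<p/2\big)\le2\delta$.*

*(b) Under Assumption 4, $\ \mathbb EW_u^2\le Cd^2(1+D\delta)$ for every $u$.*

*Proof.* 1. *An auxiliary process.* Given the lists, we delete edges of $G$ over the time interval $[0,p]$. Reports on undeleted edges are *residual*. Each residual report rings at rate one.

A ringing report starts an instantaneous *run*, which first traverses that report. After traversing a mutual report, the run ends. After traversing a single report into $x$, it picks uniformly among the residual reports of $x$ not yet picked in this run, and traverses the report picked. The ringing report does not count as already picked. If it is picked, or if nothing is available, the run ends without moving. When a run ends, all edges that it traversed are deleted.

A *probe* from $v$ at time $t$ starts by picking at $v$. It follows the same rules, with no ringing report and no deletions. It *succeeds* if it traverses a mutual report, and *fails* if it finds nothing to pick. Neither kind of walk traverses an edge twice.

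2. *Conditional uniformity.* The history records the ring times, the traversed reports, whether each was mutual, and how each run ended. Its density given $H$ is a compatibility indicator times a function of the history and $\kappa$ alone. This is because ring rates and pick probabilities depend only on residual list sizes. Given the history, the residual lists are therefore independent and uniform, with known sizes. The same holds for the unexamined entries partway through a run or probe.

Suppose a walk has just arrived at $x$. Let $\ell$ count the edges at $x$ that were deleted or traversed before the incoming edge, and put $g=d_x-\ell$. Let $a$ be the number of reports of $x$ on the remaining $g$ edges. The incoming report is mutual with probability $a/g$. The walk cannot continue unless $1\le a<g$. In that case it continues to any specified neighbor with probability at most

$$\frac{g-a}{g(g-1)}\le\frac ag.\tag{4}$$

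Thus, at each arrival, stepping next to a given vertex $w$ is no more likely than ending. It follows that

$$\text{after any visit to }w,\text{ a walk returns to }w\text{ with conditional probability at most }\tfrac12.\tag{5}$$

If $a\ge\ell+1$, then $(g-a)(g+\ell)\le g(g-1)$, so the left side of (4) is also at most $1/d_x$.

3. *Reversing a run.* Fix a history and an undeleted edge $e=vj$. Consider a compatible family $H$ and an initial segment of a run,

$$x_0\to x_1\to\dots\to x_m=v\to x_{m+1}=j,\qquad m\ge1.$$

Its first $m$ reports are single. For $1\le i\le m$, replace the report $x_i\to x_{i+1}$ by $x_i\to x_{i-1}$. The new family $H'$ has the same sizes and is compatible with the same history. In $H'$, the vertex $v$ does not name $j$, and $x_m\to\dots\to x_0$ is a successful probe.

The run segment and the probe make the same number of picks at every vertex. Their products of pick probabilities are therefore equal. The map from $(H,\text{segment})$ to $(H',\text{probe})$ is injective.

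Restricted to families in which $v\to j$ is single, this map is a bijection onto the pairs consisting of a family with $e$ hidden and a successful probe from $v$. Indeed, such a probe cannot use $e$, and undoing the replacements along it produces a valid run segment.

4. *Loads.* Given the history, runs in which $v\to j$ rings occur at rate $\Pr(j\in L_v\mid\text{history})$. By Step 3, runs that traverse it later occur at rate at most $\Pr(j\notin L_v\mid\text{history})$. Each directed edge is thus traversed at rate at most one, and runs touching a vertex $w$ occur at rate at most $2d$.

Let $K_w(t)$ count the deleted edges at $w$. By (5), the increment from a run touching $w$ is stochastically at most $2U$, where $\Pr(U=i)=2^{-i}$ for $i\ge1$. Since $\mathbb Ee^{U/2}-1<4$, the process $\exp(K_w(t)/4-8dt)$ is a supermartingale. Hence

$$\Pr\big(K_w(p)\ge x\big)\le e^{k/32-x/4},\qquad \mathbb EK_w(p)^2\le Ck^2.\tag{6}$$

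5. *Probes rarely fail.* Start a probe at a non-full vertex $v$ at time $t\le p$. Call a visit to $x$ *safe* if $K_x(t)<k/4$ and the probe has made fewer than $k/16$ earlier visits to $x$. At a safe visit to a non-full vertex, $\ell\le3k/8$ and $a\ge k-2-\ell\ge\ell+1$. Arrival at a full vertex is a success. Failure therefore requires an unsafe visit.

If the initial visit is safe, the first step goes to each neighbor with probability at most $2/d_v$. By Step 2, each later step from a safe visit to $x$ goes to each neighbor with probability at most $1/d_x$. For every history, the probability of reaching $w$ at step $h$, with all earlier visits safe, is thus at most $2\Pi^h(v,w)$. This bound does not depend on the history.

Put $M=dk$. We bound three events.

- The first unsafe visit occurs within $M$ steps, at a vertex with $K_w(t)\ge k/4$. By (6), this has probability at most $2(M+1)e^{-k/32}$.
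- The probe returns at least $k/16$ times to a vertex first visited within $M$ steps. By (5), this has probability at most $(M+1)2^{-k/16}$.
- The probe survives $M$ safe arrivals. Each ends it with probability at least $1/d$, so this has probability at most $e^{-k}$.

The probe therefore fails with probability at most $\delta=Cde^{-ck}$.

6. *From probes to odds.* Fix $e=vj$. Let $I_e$ indicate that, by time $p$, some run traverses $v\to j$ as a single, non-ringing report. For $F'\not\ni e$, let $\sigma_e(F')$ be the probability, given $F=F'$, that a probe from $v$ at a uniform time in $[0,p]$ succeeds.

The bijection of Step 3 changes the observed graph only by removing $e$, and it preserves the density of the history. Integrating over histories and ring times gives

$$N_{F'+e}\,\mathbb E[I_e\mid F=F'+e]=p\,N_{F'}\,\sigma_e(F'),\tag{7}$$

where a side with zero count is zero. Step 5 gives

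$$\mathbb E\big[\mathbf 1\{e\notin F\}(1-\sigma_e(F))\big]\le\delta.\tag{8}$$

If $v$ is full, (8) is trivial because $e$ is never hidden.

Exactly $N_{F'}(\kappa-\mathbf 1_v)$ families with observed graph $F'+e$ have $v\to j$ single. Thus (7) implies $\alpha_v(F',\kappa)\ge p\,\sigma_e(F')$. Markov's inequality and (8) prove (a).

7. *Weight sums.* Designate one endpoint of every edge to play the role of $v$. For $e\in F$, put $\rho_e=N_{F-e}/N_F$ and $\gamma_e=\mathbb E[I_e\mid F]/p$. By (7) and (8),

$$0\le\gamma_e\le\rho_e,\qquad \mathbb E\big[\mathbf 1\{e\in F\}(\rho_e-\gamma_e)\big]\le\delta.$$

Since $\sum_{e\ni u}I_e\le K_u(p)$,

$$W_u\le1+d+\frac{\mathbb E[K_u(p)\mid F]}{p}+\sum_{e\in F,\ e\ni u}\min\{D,\rho_e-\gamma_e\}.$$

The third term has second moment at most $Cd^2$, by (6). The last sum is at most $dD$ and has mean at most $d\delta$. This proves (b). ∎

## D Dependence between the weights

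Each weight depends on the whole observed graph. The switching inequalities make the resulting covariances summable. For $e\in G$, define

$$\eta_e=\begin{cases}\min\{D,N_{F-e}/N_F\},&e\in F,\\-\min\{1,D\,o_e(F)\},&e\notin F,\end{cases}\qquad \zeta_e=\mathbf 1\{e\notin F\}\big(1-D\,o_e(F)\big)_+.$$

Then $\omega_e-1=\eta_e-\zeta_e$.

**Lemma 4 (Covariance bound).** *If $|\beta_e|\le2$ for every $e$ and $\sum_{e\in G}|\beta_e|\le n$, then*

$$\mathbb E\Big(\sum_{e\in G}\beta_e\eta_e\Big)^2\le Cnd^2\big(1+d^2D\delta\big).$$

*Proof.* 1. *Intersecting edges.* Since $\sum_{e\ni u}|\eta_e|\le d+W_u$, the equal or adjacent pairs contribute at most $4\sum_u\mathbb E(d+W_u)^2$. Lemma 3(b) bounds this as required.

2. *Disjoint edges.* Fix disjoint $e,f$. Group observed graphs into quadruples $F,\ F+e,\ F+f,\ F+e+f$, where $e,f\notin F$. Three degenerate cases contribute zero to $\mathbb E\eta_e\eta_f$.

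- Suppose $N_F=0$ and $\deg_F(v)\ge\kappa_v$ for all $v$. The base tokens of Lemma 1 have no matching, so all four counts vanish.
- Suppose $\deg_F(v)<\kappa_v$ for some $v$, and say $v\notin e$. Then $N_F=N_{F+e}=0$, and $\eta_f=0$ at each remaining graph of positive probability.
- Suppose $N_F>0$ and $N_{F+e}=0$. Lemma 1(a) gives $N_{F+e+f}=0$, and $\eta_e=0$ at each remaining graph of positive probability. The case $N_{F+f}=0$ is symmetric.

Otherwise, write

$$o_e=o_e(F),\qquad s_e=\min\{D,1/o_e\},\qquad r_e=o_es_e=\min\{1,Do_e\}.$$

Let primes denote the same quantities after adding the other edge, with $1/0=\infty$. Lemma 1(a) gives $o_e'\le o_e$ and $o_f'\le o_f$. By (1), the quadruple contributes $(N_F/\Lambda)\,Q$, where

$$Q=r_er_f-r_er_f'-r_e'r_f+r_e'o_fs_f'=(r_e-r_e')(r_f-r_f')+r_e's_f'(o_f-o_f').$$

Since $s_f\le s_f'$, we have $0\le r_f-r_f'\le s_f'(o_f-o_f')$. Using $r_e\le1$ and the symmetry of the contribution in $e$ and $f$,

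$$0\le Q\le\min\big\{s_f'(o_f-o_f'),\ s_e'(o_e-o_e')\big\}.\tag{9}$$

3. *Regular edges.* Designate an endpoint $v$ of $f$. Call a hidden edge $f$ *regular* in $F$ if $\alpha_v(F,\kappa-i\mathbf 1_v)\ge p/2$ for $i=0,1,2$. If $f$ can be hidden, then $\kappa_v=k<d_v$, so these three size vectors are admissible.

If the first violation occurs at $i$, then $N_F(\kappa)\le(2/p)^iN_F(\kappa-i\mathbf 1_v)$. Also $\Lambda(\kappa-i\mathbf 1_v)\le k^i\Lambda(\kappa)$. Applying Lemma 3(a) to $\kappa-i\mathbf 1_v$ gives

$$\Pr(f\text{ is hidden and not regular})\le\sum_{i=0}^2(2k/p)^i\,2\delta\le Cd^2\delta.\tag{10}$$

4. *Summation.* If $f$ is regular in $F$, Lemma 1(c) gives $s_f'\le6/p$. For fixed $e$ and $F$, the first bound in (9) and Lemma 1(b) show that the sum of $Q$ over regular $f$ is at most $48dk/p\le Cd^2$. These terms contribute at most $Cnd^2$.

If $f$ is not regular in $F$, use the second bound in (9), with $s_e'\le D$. For fixed $f$ and $F$, the sum of $Q$ over $e$ is at most $8dkD$. By (10) and $k<d$, these terms contribute at most $Cnd^4D\delta$. ∎

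## E Testing bounds

The first bound is the construction in [S, Lemma 2]. We recall it to show that it lies in our classes.

**Lemma 5 (Degree bound).** *The minimax risk is at least $c\min\{1,d^2/n\}$ in the settings of Definition 2 and Theorem 4, and in that of Definition 5 when $d\ge\lambda$.*

*Proof.* Take $r=\lfloor n/(d+1)\rfloor$ disjoint cliques of size $d+1$, and set $q_v=1$ where relevant. All other units are isolated and have zero outcomes. For $\sigma=\pm1$, give every member of clique $\ell$ the outcome $U_\ell+\sigma h\bar X_\ell/2$. Here $\bar X_\ell$ is the mean sign in the clique and $h=\min\{1,(d+1)/\sqrt n\}/(100\pi)$.

Draw the baselines $U_\ell$ independently from the density $4\cos^2(2\pi w)$ on $|w|\le1/4$. Assumption 2 holds, and $\sigma\tau\ge h/2$. By [S, Lemma 4], the squared Hellinger distance between translates of this product density is at most $4\pi^2$ times the squared Euclidean shift. The lists have the same law under both signs.

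The two record laws thus have squared Hellinger distance at most $4\pi^2h^2r/(d+1)\le1/2500$, and total variation at most $1/50$. Under one of the priors, any estimator has the wrong sign with probability at least $0.49$. Its risk is then at least $0.49h^2/4$. ∎

The remaining converses share one construction.

**Definition 6 (Bridge construction).** Take $N\ge2$ left blocks and $N$ right blocks, each with a distinguished unit called its *port*. A uniform permutation $\pi$ connects left port $i$ to right port $\pi(i)$, which is its *partner*. Each block has a latent parameter $g$, a score $\psi(g)\in[-1,1]$ and an observation $h$. We require the following.

- The observation $h$ consists of the block's lists, with the partner's identity replaced by a placeholder.
- The pairs $(g,h)$ are independent across blocks, identically distributed on each side, and independent of $\pi$.
- $\mathbb E[\psi\mid h]=0$ whenever $h$ shows that the port names its partner.

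Let $\mu>0$ be the product of the left and right values of $\mathbb E\psi$. Any units outside the blocks have empty lists.

**Lemma 6 (Bridge bound).** *In any setting of Lemma 5, if the class contains such a construction, then the minimax risk is at least $c(N\mu/n)^2$.*

*Proof.* 1. *Priors.* Put $N_1=\lfloor N/2\rfloor$. If $N_1\mu^2<640$, then $(N\mu/n)^2\le C/n$, and Lemma 5 suffices. Assume $N_1\mu^2\ge640$.

Use primes for right blocks. Given $\pi$ and the latent parameters, draw independent signs $S_i$, $i\le N_1$, with means $\sigma\psi_i\psi'_{\pi(i)}/4$, where $\sigma=\pm1$. Give left port $i$ the outcome $Y_i=S_iX_{\pi(i)}/3$, which has coefficient mass one. All other outcomes are zero.

Then $\tau=\frac{2}{3n}\sum_iS_i$ has mean $\sigma\Delta$, with $\Delta=N_1\mu/(6n)$. Given $\pi$, the signs are independent and have a common law that does not depend on $\pi$. Chebyshev's inequality gives

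$$\Pr(|\tau-\sigma\Delta|>\Delta/2)\le64/(N_1\mu^2)\le1/10.$$

2. *Record laws.* Let $\mathcal G$ contain the lists and assignments. Let $Q$ be the law with the same $\mathcal G$-marginal under which the $3Y_i$, $i\le N_1$, are fair signs independent of each other and of $\mathcal G$. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. The chain rule and Jensen's inequality give

$$\mathrm{KL}(P_\sigma\|Q)\le\sum_{i\le N_1}\mathbb E\Big(\mathbb E\big[3Y_i\mid\mathcal G,\ Y_{<i},\ \pi(1),\dots,\pi(i-1)\big]\Big)^2.$$

If either endpoint reports bridge $i$, the inner expectation is zero by Definition 6. Otherwise $\pi(i)$ is conditionally uniform over the right ports not yet accounted for. The inner expectation is then $\sigma\,\mathbb E[\psi_i\mid h_i]/4$ times the average of $\mathbb E[\psi_j'\mid h_j']X_j$ over those ports.

Let $U_1$ and $U_2$ count the unreported bridges with index at most $N_1$ and greater than $N_1$, respectively. The average has at least $1+U_2$ terms. The $X_j$ are fair signs independent of the lists and of $\pi$, so

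$$\mathrm{KL}(P_\sigma\|Q)\le\frac1{16}\,\mathbb E\frac{U_1}{1+U_2}\le\frac1{16}.$$

For the last inequality, $U_1$ and $U_2$ are independent binomials with a common success probability $r$. If $r>0$, then $\mathbb EU_1=N_1r$ and $\mathbb E(1+U_2)^{-1}\le1/((N-N_1+1)r)$. If $r=0$, then $U_1=0$.

3. *Testing.* Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_+,P_-)\le\sqrt2/4<0.36$. The two error probabilities of the sign of any estimator sum to at least $0.64$. By Step 1, under one prior its error is at least $\Delta/2$ with probability at least $0.22$. The risk is therefore at least $0.22\,\Delta^2/4$. ∎

## F Verification note

The proofs have not been machine-checked. Beyond elementary probability, they use the Chernoff and Pinsker inequalities, the inequalities of Hoeffding [1963] for martingales and for sampling without replacement, and the translation bound of [S, Lemma 4] stated in the proof of Lemma 5.

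## G Proofs of the main results

**Proof of Theorem 1.** 1. *Assignment variance.* Since $|\tau|\le1$, clipping cannot increase the loss, and it keeps the loss at most 4. Set $b_{ii}=t_i$ and $\omega_{ii}=1$, and set $b_{il}=0$ for other non-neighbors. Then

$$Y_i(Z)=\bar y_i+\tfrac12\sum_lb_{il}X_l,\qquad|\bar y_i|\le1,\qquad\sum_l|b_{il}|\le1.$$

With $A_{lj}=\sum_ib_{il}\omega_{ij}$,

$$T=\frac2n\sum_j\Big(\sum_i\bar y_i\omega_{ij}\Big)X_j+\frac1n\sum_{l,j}A_{lj}X_lX_j.$$

Both $|\sum_i\bar y_i\omega_{ij}|$ and $\sum_l|A_{lj}|$ are at most $W_j$. Orthogonality of distinct products of signs gives

$$\operatorname{Var}(T\mid H)\le\frac4{n^2}\sum_jW_j^2+\frac1{n^2}\sum_{l<j}(A_{lj}+A_{jl})^2\le\frac6{n^2}\sum_jW_j^2.\tag{11}$$

2. *Conditional mean.* For $e=ij$, put $\beta_e=b_{ij}+b_{ji}$. Then $|\beta_e|\le2$ and $\sum_e|\beta_e|\le n$. Moreover,

$$\mathbb E[T\mid H]-\tau=\frac1n\sum_{e\in G}\beta_e(\omega_e-1).\tag{12}$$

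If $d\le k$, every true edge has weight one, so the risk is at most $6(d+1)^2/n$. If $k<k_0$, the theorem follows from the bounded loss by enlarging $C$. Assume from now on that $d>k\ge k_0$.

3. *Combination.* Substitute $\omega_e-1=\eta_e-\zeta_e$ in (12). Since $0\le\zeta_e\le\mathbf 1\{e\notin F,\ o_e(F)<1/D\}$,

$$\mathbb E\Big(\frac1n\sum_e\beta_e\zeta_e\Big)^2\le\frac1n\sum_e|\beta_e|\,\mathbb E\zeta_e\le Ce^{-ck^2}.$$

The last step uses (2) and Lemma 2, because the endpoints of a hidden edge have degree greater than $k$. Lemma 3(b) bounds the expectation of (11), and Lemma 4 bounds the term involving $\eta_e$. Together they give

$$\mathbb E(T^\star-\tau)^2\le C\frac{d^2}{n}\big(1+d^2D\delta\big)+Ce^{-ck^2}.$$

Finally, $d^2D\delta=Cd^{C_0+3}e^{\sqrt k-ck}\le d^{C'}e^{-c'k}$ for universal $c',C'>0$. ∎

**Proof of Theorem 2.** 1. *The block.* Take $2k+1$ core vertices and $k$ padding vertices, and join every padding vertex to every core vertex. One core vertex is the port. The latent parameter $g$ is an arbitrary graph on the core. Counting the bridge, all degrees lie between $k$ and $3k+1\le d$. Every list therefore has exactly $k$ names.

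Give $g$ prior probability proportional to $\prod_v\binom{d_v(g)}{k}$, and set

$$\psi(g)=(-1)^{\#\{\text{core pairs absent from }g\}}.$$

The prior cancels the survey normalizer, so $(g,h)$ is uniform over compatible pairs. Given $h$, each unnamed core pair is present independently with probability $1/2$. Thus $\mathbb E[\psi\mid h]$ equals one if every core pair is named, and zero otherwise.

2. *The bridge condition.* There are $k(2k+1)$ core pairs, and the core lists contain exactly $k(2k+1)$ names. If the port names its partner, some core pair is unnamed, so $\mathbb E[\psi\mid h]=0$.

Every core pair is named when each core vertex names the next $k$ in a cyclic order. There are at most $2^{k(2k+1)+(3k+1)^2}$ compatible pairs $(g,h)$. Hence $\mathbb E\psi\ge e^{-Ck^2}$.

3. *Conclusion.* Use this block on both sides, with $N=\lfloor n/(6k+2)\rfloor$. If $N\ge2$, then $N/n\ge1/(12k+4)$, and Lemma 6 gives $R_{n,d,k}\ge ce^{-Ck^2}$. If $N<2$, then $n<4d$, and Lemma 5 gives a constant lower bound. Averaging with Lemma 5 proves the converse.

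For $k\ge C\log d$ with $C$ large, the factor in parentheses in Theorem 1 is at most 2. This proves attainment. Letting $n\to\infty$ in Theorem 1 and in the converse gives the last assertion. ∎

**Proof of Corollary 1.** The case $k\ge d$ was treated in Step 2 of the proof of Theorem 1. If $k\ge C(\log d+\sqrt{\log n})$ with $C$ large, the variance factor in Theorem 1 is at most 2 and $e^{-ck^2}\le1/n$. This proves the first assertion.

For the second, choose $c$ small enough that Theorem 2 gives $R_{n,d,k}\ge c'n^{-1/2}$. The degree condition gives $d^2/n=n^{-1+o(1)}$. ∎

**Proof of Theorem 3.** 1. *Upper bound.* Put $k=\lfloor\lambda/2\rfloor$. Reduce each longer list to $k$ uniformly chosen entries and apply $T^\star$. By the Chernoff bound, some non-isolated unit has fewer than $k$ names with probability at most $ne^{-\lambda/8}\le1/n$.

Given any list sizes outside this event, the reduced lists satisfy Assumption 4 exactly. Since $k$ exceeds a large multiple of $\log n$, Theorem 1 and the bounded loss give the claim.

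2. *Lower bound.* Put $m=2\lambda$. A block is a clique on $m$ vertices, so its port has degree $m\le d$ with the bridge. The other vertices have retention probability one. The port has retention probability $q_j=(m+j)/(2m)$, where the latent index $j\in\{0,\dots,m\}$ has prior proportional to $\binom mj/q_j$. These choices satisfy Definition 5. Put $\psi=(-1)^j$.

If the port names its partner, the likelihood of $h$ is $q_j$ times a polynomial in $j$ of degree at most $m-1$. The $m$-th finite difference of that polynomial vanishes, so $\mathbb E[\psi\mid h]=0$. Also,

$$\mathbb E\psi=\frac{\sum_j(-1)^j\binom mj/(m+j)}{\sum_j\binom mj/(m+j)}\ge\frac{m}{2^m}\int_0^1x^{m-1}(1-x)^m\,dx=2^{-m}\binom{2m}{m}^{-1}\ge8^{-m}.$$

Apply Lemma 6 with $N=\lfloor n/(2m)\rfloor$ and combine it with Lemma 5. If $N<2$, then $n<4d$, and Lemma 5 alone suffices. ∎

**Proof of Theorem 4.** If $n<12$ or $n<4k$, Lemma 5 gives the result. Otherwise put $N=\lfloor n/6\rfloor$.

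Each block is a single port, and bridges point from right to left. Right ports have no in-neighbors and have $\psi\equiv1$. Divide the left ports into groups of at most $2k$, and give each group a pool of $2k$ additional units. This uses at most $3N+2k\le n$ units.

Each left port has in-degree $k$ or $2k$ with equal probability. Its in-neighbors are its partner and a uniform subset of its pool of the required size. All in- and out-degrees are at most $2k\le d$. Put $\psi=-1/2$ for in-degree $k$ and $\psi=1$ for in-degree $2k$.

The partner is named with probability $1$ in the first case and $1/2$ in the second. Given that it is named, the remaining names form a uniform $(k-1)$-subset of the pool in both cases. Thus $\mathbb E[\psi\mid h]=0$ on that event, while $\mathbb E\psi=1/4$. Lemma 6 gives risk at least $c(N/(4n))^2$, which is bounded below by a universal constant. ∎

## References

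[S] Source manuscript on minimax precision for the total treatment effect under additive interference with independently retained edges.

Chapman, D. G. (1951). Some properties of the hypergeometric distribution with applications to zoological sample censuses. *University of California Publications in Statistics* 1.

Cohen, E., and Kaplan, H. (2008). Tighter estimation using bottom-k sketches. *Proceedings of the VLDB Endowment* 1.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Flaxman, A. D., and Vera, J. (2007). Bias reduction in traceroute sampling: towards a more accurate map of the Internet. arXiv:0705.3243.

Griffith, A. (2022). Name your friends, but only five? The importance of censoring in peer effects estimates using social network data. *Journal of Labor Economics* 40, 779–805.

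Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Holm, J., King, V., Thorup, M., Zamir, O., and Zwick, U. (2019). Random k-out subgraph leaves only O(n/k) inter-component edges. arXiv:1909.11147.

Jerrum, M., and Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing* 18.

Jerrum, M., Sinclair, A., and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* 51.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kossinets, G. (2006). Effects of missing data in social networks. *Social Networks* 28.

Lewbel, A., Qu, X., and Tang, X. (2023). Estimating social network models with missing links. Working paper.

Li, W., Sussman, D. L., and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. Preprint.

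Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59.

Pagh, R., and Rodler, F. F. (2004). Cuckoo hashing. *Journal of Algorithms* 51.

Shankar, S., et al. (2024). A/B testing under interference with partial network information. arXiv:2404.10547.

Stoyan, D., and Grabarnik, P. (1991). Second-order characteristics for stochastic structures connected with Gibbs point processes. *Mathematische Nachrichten* 151.

Thomas, A. C. (2010). Censoring outdegree compromises inferences of social network peer effects and autocorrelation. arXiv:1008.1636.
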